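\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Io}{I^{\circ}}

\title{Higher-Order Accuracy of Random Norming in Nonlinear Regression under Any Schedule of Informative Dose Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive optimal designs move the dose to where the current estimate says it is most informative. For nonlinear regression with normal errors, Lin, Flournoy and Rosenberger showed that three random information measures norm the maximum likelihood estimator (MLE) to a standard normal limit when there are two stages and the first has fixed size. We allow any number of stages of any sizes $n_1,n_2,\dots$, with total $n$, and find the law of the normed MLE explicitly through the terms of order $1/n$. The expansion holds at the true parameter value and in total variation. Its remainder is $O(Ln^{-3/2})$ uniformly over schedules, where $L=1+\sum_k n_{k+1}/(n_1+\dots+n_k)$, and the factor $L$ cannot be reduced under our hypotheses. With a fourth norm, a rescaled average of the observed information, the MLE is standard normal up to $O(n^{-3/2}\log n)$ when the dose is reselected after every subject.
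\end{abstract}

\section{Introduction}
In a nonlinear model the best dose depends on the unknown parameter, so it is natural to experiment in stages and to choose each dose from the data in hand. The responses are then dependent and the information they carry is random. Our concern is how accurate normal theory is at the end of such a study.

Lane and Flournoy \cite{LF} found that the MLE has a mixed normal limit when the first of two stages stays small. Following Barndorff-Nielsen and S{\o}rensen \cite{BS}, Lin, Flournoy and Rosenberger \cite[Theorem 4.3]{LFR} recovered a standard normal limit, in the mixing sense, by norming with the observed, the incremental observed or the incremental expected information. Their theorem has no rate, and they compared the norms by simulation. Flournoy, May and Tommasi \cite{FMT} obtained the mixed normal limit for a vector parameter. First-order theory is also available for fully sequential designs [e.g., Chaudhuri and Mykland \cite{CM}, Lai \cite{Lai}, Freise, Gaffke and Schwabe \cite{FGS}, Christensen, Stoltenberg and Hjort \cite{CSH}].

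The closest higher-order results are the \emph{very weak} expansions of Woodroofe \cite{Wo}, which Coad and Woodroofe \cite{CW} developed for adaptive nonlinear regression. The idea of correcting the signed likelihood root for an adaptive design comes from that work. A very weak expansion describes probabilities after they are integrated against a smooth density for the parameter, so it makes no claim at a given parameter value. For general martingales there are Berry--Esseen bounds [e.g., Fan and Shao \cite{FS}] and expansions [e.g., Mykland \cite{My}, Yoshida \cite{Yo}] under conditions on the quadratic variation, and an expansion has been proposed for batched bandits \cite{BB}. We know of no expansion for adaptive nonlinear regression that is valid at a given parameter value through order $1/n$, or that is uniform in the number and sizes of the stages.

This paper proves one. Let $T$ be the randomly normed MLE and let $Z\sim N(0,1)$. For informative dose selection we find explicit constants $\pi_1,\pi_2,\pi_3$ with
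\[
\dtv\big(T,\ Z+\pi_1Z+\pi_2Z^2+\pi_3Z^3\big)\le C\,L\,n^{-3/2},
\]
where $C$ does not depend on the schedule of stages. For any smooth selection rule we obtain $\dtv(T,Z)\le Cn^{-1/2}$, together with a quantitative form of the mixing in \cite{LFR}. As is usual for expansions, we ask for more smoothness of the mean function than the limit theorem does.

Section 2 sets out the model. Section 3 develops the tools for approximation in total variation and applies them to the score. Section 4 contains the main theorem and shows that its remainder is sharp. Logistic and exponential examples follow in Section 5.

\section{The Model}
Subjects $i=1,\dots,n$ receive doses $x_i$ in a compact interval $\mathcal X$, and
\begin{equation}\label{model}
y_i=\eta(x_i,\theta)+\sigma\eps_i,\qquad \eps_1,\dots,\eps_n\ \text{independent } N(0,1).
\end{equation}
Here $\sigma$ is known and the true $\theta$ is interior to a compact interval $\Theta$. Dots denote derivatives in $\theta$. Put $\cF_N=\sigma(\eps_1,\dots,\eps_N)$. For the first $N$ subjects, let $\ell_N(\cdot)$ be the log-likelihood, $S_N(\cdot)$ the score, and $\hat\theta_N$ any measurable maximizer of $\ell_N$ over $\Theta$.

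A \emph{schedule} is a nonrandom sequence $0=N_0<N_1<\dots<N_K=n$. Stage $k$ treats $n_k=N_k-N_{k-1}$ subjects at one dose, and the first dose is given. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $\eta$ is $C^\infty$ on a neighborhood of $\mathcal X\times\Theta$, and $\dot\eta\ne0$ on $\mathcal X\times\Theta$.
\item There are an integer $n_0$ and a Borel map $g:\Theta\to\mathcal X$, which is $C^\infty$ near $\theta$, such that stage $k+1$ uses the dose $g(\hat\theta_{N_k})$ whenever $N_k\ge n_0$. If $N_k<n_0$, its dose is any Borel function of the earlier responses.
\end{enumerate}
The design of \cite{LFR}, with an arbitrary second-stage rule, is the case $K=2$, $n_1<n_0$. Changing the signs of $y$ and $\eta$ if necessary, we take $\dot\eta>0$ in the proofs.

For a subject $i$ in stage $k+1\geq2$, let $t(i)=N_k$ be the number of responses on which $x_i$ is based. The schedule enters our bounds through
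\begin{equation}\label{L}
L=1+\sum_{k=1}^{K-1}\frac{n_{k+1}}{N_k}=1+\sum_{i>n_1}\frac1{t(i)},\qquad \delta=\sqrt{L/n}\in[n^{-1/2},1].
\end{equation}
Two stages give $L=n/n_1$. If $n_{k+1}\le N_k$ for all $k\ge1$, as in a fully sequential design, then $L\le1+\log_2(n/n_1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sums}
\sum_{i>n_1}t(i)^{-l/2}\le n\delta^l,\qquad l=0,1,2 .
\end{equation}

Let $a_i,b_i,c_i$ be the first three $\theta$-derivatives of $\eta(x_i,\theta)/\sigma$, and let $a_*,b_*,c_*$ be their values at the dose $x_*=g(\theta)$. Write
\[
S_N=S_N(\theta)=\sum_{i\le N}a_i\eps_i,\qquad I_N=\sum_{i\le N}a_i^2,\qquad I=I_n,\qquad F=S_n/\sqrt I .
\]
The ratio $I_N/N$ is bounded away from $0$ and $\infty$. The \emph{benchmark design} keeps the first stage and uses $x_*$ afterwards. A superscript $\circ$ marks a quantity computed from this nonrandom design and the same errors. From now on $Z=F^\circ$, which is exactly $N(0,1)$.

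Three numbers describe the rule. With $\psi(u)=\dot\eta(g(\theta+u),\theta)^2/\sigma^2$, they are
\[
\psi_1=\psi'(0),\qquad \psi_2=\tfrac12\psi''(0),\qquad \nu=\sigma^{-1}\tfrac{d}{du}\ddot\eta(g(\theta+u),\theta)\big|_{u=0}.
\]
We call the rule \emph{informative} if $\psi_1=0$. The locally optimal rule, for which $g(\theta')$ maximizes $\dot\eta(x,\theta')^2$ over $x$, is informative because $\psi$ is then maximal at $0$. For this rule $\partial_u\dot\eta(g(\theta'+u),\theta')|_{u=0}=0$ for all $\theta'$ near $\theta$. Differentiating this identity in $\theta'$ gives
\begin{equation}\label{envelope}
a_*\nu=-\psi_2\ge0 .
\end{equation}

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They, and the constants implied by order symbols, may depend on the model, on $g$ and on $n_0$, but never on $n$ or the schedule. They can be chosen uniformly for $\theta$ in a compact subset of an open interval on which $g$ is smooth. By enlarging $C$ we may assume that $n$ is large, in particular that $n\ge2n_0$. An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$. Finally, $\dtv(X,X')=\sup_{\mathcal B}|P(X\in \mathcal B)-P(X'\in \mathcal B)|$, the supremum being over Borel sets.

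\section{Approximation in Total Variation}
\subsection{Motivation and Definitions}
A remainder that is small in probability need not be small in total variation. The standard remedy is Gaussian integration by parts [Watanabe \cite{Wa}, Yoshida \cite{Yo}]. We cannot differentiate in all the errors, because an early MLE may jump as the data vary. We therefore differentiate in one direction, which moves only the second half of the errors, and treat the early stages by conditioning.

Let $m=\lfloor n/2\rfloor$, and let $\omega\in\mathbb R^n$ have coordinates $0$ for $i\le m$ and $n^{-1/2}$ for $i>m$. Suppose $X$ is a Borel function of $\eps=(\eps_1,\dots,\eps_n)$ that is $C^\infty$ along every line parallel to $\omega$. Put $DX=\frac d{ds}X(\eps+s\omega)|_{s=0}$, and write
\[
X=\cO(\alpha)\quad\text{if}\quad \|D^jX\|_p\le C_{j,p}\,\alpha\ \text{ for all } j\ge0,\ 1\le p<\infty .
\]
For an $\cF_m$-measurable $X$ this is only a moment bound. We use three rules.
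\begin{enumerate}[label=(R\arabic*)]
\item $\cO(\alpha)\cO(\alpha')=\cO(\alpha\alpha')$. Let $X,X'=\cO(1)$ be vectors with values in a convex set on which all derivatives of $\Psi$ grow at most polynomially. Then $\Psi(X)=\cO(1)$. If $X-X'=\cO(\alpha)$, the Taylor expansion of $\Psi(X)$ about $X'$ to degree $l-1$ has remainder $\cO(\alpha^l)$.
\item If $X_i=\cO(\alpha_i)$ is $\cF_{i-1}$-measurable, then $\sum X_i\eps_i$ and $\sum X_i(\eps_i^2-1)$ are $\cO((\sum\alpha_i^2)^{1/2})$.
\item Suppose $X=\cO(1)$ vanishes on an event that is open along each line parallel to $\omega$, and whose complement has probability $O(N^{-q})$ for all $q$. Then $X=\cO(N^{-q})$ for all $q$.
\end{enumerate}
Rules (R1) and (R3) follow from the chain rule and H\"older's inequality. For (R2), $D^jX_i$ is again $\cF_{i-1}$-measurable, so Burkholder's inequality applies to the terms in which every derivative falls on $X_i$. The other terms carry a factor $n^{-1/2}$, and $n^{-1/2}\sum\alpha_i\le(\sum\alpha_i^2)^{1/2}$.

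Call $X$ \emph{nondegenerate} if $X=\cO(1)$ and $\{DX<\kappa\}$ is negligible for some $\kappa$. The variable $Z$ is nondegenerate. The property is preserved by convex combinations and, by Markov's inequality, by adding a term $\cO(n^{-1/2})$.

A \emph{test function} $f$ is the convolution of the indicator of a Borel set $\mathcal B$ with a fixed smooth density rescaled to have support $[-n^{-2},n^{-2}]$. Thus $|f|\le1$ and $|f^{(l)}|\le C_ln^{2l}$. A function $\varphi$ is \emph{admissible} if it is a finite sum of fixed polynomials times derivatives of $f$. All bounds below are uniform in $\mathcal B$.

\begin{lemma}\label{ibp}
Let $X,X'$ be nondegenerate with $X-X'=\cO(\alpha')$, and let $Y=\cO(\alpha)$.
\begin{enumerate}[label=(\arabic*)]
\item For admissible $\varphi$ we have $E[Y\varphi(X)]=O(\alpha)$, and for $l\ge1$,
\[
E[Y\varphi(X)]=\sum_{j<l}\frac1{j!}E\big[Y(X-X')^j\varphi^{(j)}(X')\big]+O(\alpha\,\alpha'^{\,l}).
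\]
\item For $\mathcal E\in\cF_m$, $|P(X\in \mathcal B,\mathcal E)-P(X'\in \mathcal B,\mathcal E)|\le C(\alpha'+n^{-2})$. In particular $|P(X\in \mathcal B)-Ef(X)|\le Cn^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $Y$ vanishes on $\{DX<\kappa/2\}$. Let $h$ be any bounded smooth function with bounded derivatives. Integration by parts along the lines parallel to $\omega$ gives
\[
E[Yh'(X)]=E[Y_1h(X)],\qquad Y_1=\langle\omega,\eps\rangle\frac{Y}{DX}-D\Big(\frac Y{DX}\Big).
\]
Again $Y_1=\cO(\alpha)$, and $Y_1$ vanishes on $\{DX<\kappa/2\}$. Iterating,
\begin{equation}\label{ibp0}
|E[Yh^{(l)}(X)]|\le C_l\,\alpha\sup|h| .
\end{equation}
Let $\xi$ be a smooth cutoff equal to $0$ below $\kappa/2$ and to $1$ above $\kappa$.

(1) Polynomials in $X$ can be absorbed into $Y$. Apply \eqref{ibp0} to $Y\xi(DX)$. What remains is supported on a negligible event, and $|f^{(l)}|\le C_ln^{2l}$. This proves the first bound. Applying it to the convex combinations of $X$ and $X'$ in Taylor's integral remainder proves the second.

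(2) Take $Y=1_{\mathcal E}\,\xi(DX)\xi(DX')$ and write $h(X)-h(X')=(X-X')\int_0^1h'(X'+s(X-X'))\,ds$. By \eqref{ibp0}, $|E[Y(h(X)-h(X'))]|\le C\alpha'\sup|h|$. This bounds the total variation of a signed measure, so it extends to $h=1_{\mathcal B}$. Also $Y=1_{\mathcal E}$ off a negligible event. For the last claim take $X'=X+s$ and average over $|s|\le n^{-2}$.
\end{proof}

\subsection{The Interim Estimators under Model \eqref{model}}
\begin{lemma}\label{est}
The doses can be changed on a negligible event, each stage dose remaining a function of the earlier stages, so that the following holds. There are $\cF_N$-measurable $u_N=\cO(N^{-1/2})$, with values in $\Theta-\theta$, such that:
\begin{enumerate}[label=(\arabic*)]
\item off a negligible event, $\hat\theta_n=\theta+u_n$ and $S_n(\hat\theta_n)=0$;
\item $S_N(\theta+u_N)=\cO(N^{-q})$ for all $q$, and $u_N=S_N/I_N+\cO(N^{-1})$;
\item for smooth $\Psi$, $l\ge0$ and $i>n_1$, $\Psi(x_i)$ equals the Taylor polynomial of degree $l$ of $u\mapsto\Psi(g(\theta+u))$ at $0$, evaluated at $u_{t(i)}$, plus $\cO(t(i)^{-(l+1)/2})$.
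\end{enumerate}
\end{lemma}
\begin{proof}
Consider any design in which $x_i$ is $\cF_{i-1}$-measurable. With $\Delta_i(u)=[\eta(x_i,\theta+u)-\eta(x_i,\theta)]/\sigma$, we have $S_N(\theta+u)/N=M_N(u)-U_N(u)$, where
\[
M_N(u)=\frac1N\sum_{i\le N}\eps_i\Delta_i'(u),\qquad U_N(u)=\frac1N\sum_{i\le N}\Delta_i(u)\Delta_i'(u).
\]
Let $Y_N=\int_{\Theta-\theta}(M_N^2+M_N'^2+M_N''^2)\,du$. Burkholder's inequality gives $\|Y_N\|_p\le C_p/N$, and Sobolev's inequality gives $|M_N|+|M_N'|\le CY_N^{1/2}$. By (A1), $uU_N(u)\ge\kappa u^2$. Since $\ell_N(\hat\theta_N)\ge\ell_N(\theta)$, it follows that $|\hat\theta_N-\theta|\le CY_N^{1/2}$.

Choose $\bar u>0$ so small that $[\theta-\bar u,\theta+\bar u]$ is interior to $\Theta$, $g$ is smooth around this interval, and $U_N'\ge\kappa$ on $[-\bar u,\bar u]$. For a small enough constant $\kappa_0$, on $\{Y_N<3\kappa_0\}$ the function $M_N-U_N$ has the sign of $-u$ for $|u|\ge\bar u$ and has derivative at most $-\kappa/2$ for $|u|\le\bar u$. Its only zero is then $\hat\theta_N-\theta$.

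Take a smooth $\xi_0$ with values in $[0,1]$, equal to $1$ below $\kappa_0$ and to $0$ above $2\kappa_0$. Recursively, put
\[
u_N=\hat\theta_N-\theta\quad(N\le m),\qquad u_N=\xi_0(Y_N)(\hat\theta_N-\theta)\quad(N>m),
\]
and use the dose $g(\theta+u_{N_k})$ in stage $k+1$ whenever $N_k>m$. Nothing changes unless $Y_N\ge\kappa_0$ for some $N>m$, which is a negligible event. This proves (1). Moreover $\|u_N\|_p\le C_pN^{-1/2}$. By induction on $N$ and the implicit function theorem, $u_N$ is smooth along $\omega$.

The derivatives of $u_N$ vanish for $N\le m$, so let $N>m$. Put $A=n^{-1}\sum_{i\le n}(1+|\eps_i|)$. We show by induction on $j\ge1$ that $D^ju_N$, $D^jx_i$ and, on $\{Y_N<3\kappa_0\}$, $D^j\hat\theta_N$ are bounded by $n^{-j/2}e^{CA}$, with $C$ depending on $j$. Assume this for the lower orders. Fix $l$. By the chain rule, $D^{j'}M_N^{(l)}(u)$ and $D^{j'}U_N^{(l)}(u)$ are bounded, uniformly in $u$, by $n^{-j'/2}e^{CA}$ if $0\le j'<j$. If $j'=j$ they are bounded by
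\begin{equation}\label{gron}
n^{-j/2}e^{CA}+\frac Cn\sum_{n_1<i\le N}(1+|\eps_i|)\,|D^ju_{t(i)}| .
\end{equation}
On $\{Y_N<3\kappa_0\}$, apply $D^j$ to $Y_N$ and to the identity $(M_N-U_N)(\hat\theta_N-\theta)=0$, and solve for $D^j\hat\theta_N$. The derivatives of order $j$ enter with coefficients bounded by a constant, because $Y_N$ is bounded and $|M_N'-U_N'|\ge\kappa/2$ at the zero. Every other term is a product of lower derivatives of total order $j$. Hence $D^jY_N$ and $D^j\hat\theta_N$ obey a bound of the form \eqref{gron} there, and $D^ju_N$ obeys it everywhere. As $t(i)<i$, the discrete Gronwall inequality bounds $|D^ju_N|$ by $n^{-j/2}e^{CA}e^{CA}$, which completes the induction. By Jensen's inequality $Ee^{CA}\le Ee^{C(1+|\eps_1|)}$. So $u_N=\cO(N^{-1/2})$ and $x_i=\cO(1)$.

Now $(M_N-U_N)(u_N)$ is $\cO(1)$ and vanishes on $\{Y_N<\kappa_0\}$, so (R3) gives the first part of (2). By (R1) and (R2) the same quantity equals $(S_N-u_NI_N)/N+\cO(N^{-1})$, which gives the second part.

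Statement (3) follows from (R1) if $t(i)>m$. Otherwise it is a moment bound. This is trivial for $t(i)<n_0$. For $t(i)\ge n_0$ it holds because $\Psi\circ g$ is bounded on $\Theta$ and smooth near $\theta$, so that the Taylor remainder is at most $C|u|^{l+1}$.
\end{proof}

We work with the changed doses until the main theorem is proved. Let $r=1$ for a general rule. For an informative rule we may also take $r=2$. Writing $t=t(i)$, Lemma \ref{est} gives
\begin{equation}\label{ab}
a_i^2-a_*^2=\psi_r(S_t/I_t)^r+\cO(t^{-(r+1)/2}),\qquad b_i-b_*=\nu S_t/I_t+\cO(t^{-1}).
\end{equation}
In particular $d_i:=a_i-a_*=\cO(t^{-r/2})$ for $i>n_1$. Also $\Psi(x_i)-\Psi(x_*)=\cO(t^{-1/2})$ for smooth $\Psi$. By (R2) and \eqref{L}, each of
\begin{equation}\label{compare}
\frac1N\sum_{i\le N}\Psi(x_i),\qquad \frac1{\sqrt N}\sum_{i\le N}\Psi(x_i)\eps_i,\qquad \frac1{\sqrt N}\sum_{i\le N}\Psi(x_i)(\eps_i^2-1)
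\end{equation}
is therefore $\cO(1)$ and differs from its benchmark value by $\cO(\sqrt{L/N})$. Thus $F-Z=\cO(\delta)$. Since $Da_i=\cO(n^{-1/2})$ for all $i$, we have $DF=(nI)^{-1/2}\sum_{i>m}a_i+\cO(n^{-1/2})$, and $F$ is nondegenerate.

\subsection{The Normed Score under Model \eqref{model}}
The laws of $F$ and $Z$ are much closer than the variables themselves. To see this we introduce the adaptation one stage at a time. The argument is a variant of Lindeberg's replacement method, as used for martingales by Bolthausen \cite{Bo}.

Let $N$ be the end of a stage. For $n_1\le N_k\le N$, the $k$th \emph{hybrid} design uses the actual doses for $k$ stages and $x_*$ afterwards. Denote its score at time $N$ by $S^{(k)}$. Its information at that time is $V_k=I_{N_k}+(N-N_k)a_*^2$. The first hybrid is the benchmark and the last is the actual design. Given $\cF_{N_k}$, both $V_k$ and $V_{k+1}$ are known, and $S^{(k)}$ and $S^{(k+1)}$ are normal with mean $S_{N_k}$ and variances $V_k-I_{N_k}$ and $V_{k+1}-I_{N_k}$. So for a function $h(s,V)$ of polynomial growth in $s$, with $H(s,\iota,V)=Eh(s+\sqrt{V-\iota}\,Z,V)$,
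\begin{equation}\label{tele}
Eh(S^{(k+1)},V_{k+1})-Eh(S^{(k)},V_k)=E\big[H(S_{N_k},I_{N_k},V_{k+1})-H(S_{N_k},I_{N_k},V_k)\big].
\end{equation}
This identity holds for the original doses as well as the changed ones.

\begin{lemma}\label{mom}
If $N$ is the end of a stage, then
\[
E[S_N/I_N]=O(N^{-1}),\qquad E[S_N^2/I_N]=1+O(N^{-1/2}),\qquad E[S_N^3/I_N^2]=O(N^{-1}).
\]
\end{lemma}
\begin{proof}
The benchmark values are $0$, $1$ and $0$. The functions $H$ are $s/V$, $1+(s^2-\iota)/V$ and $[s^3+3s(V-\iota)]/V^2$. At $(s,\iota)=(S_{N_k},I_{N_k})$, the suprema of $|\partial_VH|$ over $\kappa N\le V\le CN$ have $L^2$ norms of order $N_k^{1/2}N^{-2}$, $N_kN^{-2}$ and $N_k^{1/2}N^{-2}$. By \eqref{ab}, $\|V_{k+1}-V_k\|_2\le Cn_{k+1}N_k^{-1/2}$. Now sum \eqref{tele} over $k$.
\end{proof}

\begin{lemma}\label{score}
For every test function $f$,
\[
Ef(F)=Ef(Z)-\frac r2\,\frac{(n-n_1)\psi_r}{(\Io)^{1+r/2}}\,Ef^{(r)}(Z)+O(\delta^rn^{-1/2}).
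\]
\end{lemma}
\begin{proof}
Form the hybrids at time $n$ and put $F^{(k)}=S^{(k)}/\sqrt{V_k}$. Let $k^*$ be the first index with $N_{k^*}>m$, and let $e_r=-\frac r2\psi_r(\Io)^{-1-r/2}Ef^{(r)}(Z)$. We show that each subject after the first stage contributes $e_r$.

\emph{Early stages.} Let $k<k^*$ and write $N=N_k\le m$. For $h(s,V)=f(s/\sqrt V)$ we have $H(S_N,I_N,V)=\Pi(\rho,w)$, where
\[
\rho=\sqrt{I_N/V},\qquad w=S_N/\sqrt{I_N},\qquad \Pi(\rho,w)=\int f\big(\rho w+\sqrt{1-\rho^2}\,z\big)\,d\Phi(z)
\]
and $\Phi$ is the standard normal distribution function. For $V$ between $V_k$ and $V_{k+1}$, $\rho$ is of order $\sqrt{N/n}$ and is bounded away from $1$. Differentiating the normal density shows that each derivative of $\Pi$ is then bounded by a polynomial in $|w|$; only $|f|\le1$ is used here. Since $\partial_VH=-\rho\,\partial_\rho\Pi/(2V)$,
\begin{equation}\label{HV}
|\partial_V^lH|\le C(1+|w|)^CN^{1/2}n^{-l-1/2},\qquad l=1,2 .
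\end{equation}
Expand \eqref{tele} about $V=V_k$, using $V_{k+1}-V_k=n_{k+1}(a_{N+1}^2-a_*^2)$, \eqref{ab}, \eqref{HV} and $n_{k+1}\le n$. With $\rho$ now taken at $V_k$,
\begin{equation}\label{step}
Ef(F^{(k+1)})-Ef(F^{(k)})=-\tfrac12n_{k+1}\psi_r\,E\big[V_k^{-1-r/2}\rho^{1-r}w^r\partial_\rho\Pi(\rho,w)\big]+O(n_{k+1}N^{-r/2}n^{-3/2}).
\end{equation}
Write $\partial_\rho\Pi=wEf'(Z)+\rho\,\Pi_1(\rho,w)$, where $\Pi_1$ and its derivatives obey the same polynomial bounds. The expectation on the right of \eqref{step} becomes
\[
E\big[V_k^{-3/2}S_N^{r+1}/I_N^r\big]\,Ef'(Z)+E\big[V_k^{-1-r/2}\rho^{2-r}w^r\Pi_1(\rho,w)\big].
\]
We compare each term with its benchmark value.
\begin{itemize}
\item In the first, $V_k/\Io=1+\cO(\delta)$, so replacing $V_k$ by $\Io$ costs $O(n^{-3/2}\delta N^{(1-r)/2})$. By Lemma \ref{mom}, passing to the benchmark then costs $O(n^{-3/2}N^{-r/2})$.
\item The second integrand is a function of $(w,I_N/N)$ whose gradient is at most $Cn^{-2}N^{1-r/2}(1+|w|)^C$. By \eqref{compare}, passing to the benchmark costs $O(n^{-2}N^{1-r/2}\sqrt{L/N})=O(n^{-3/2}\delta N^{(1-r)/2})$.
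\end{itemize}
In the benchmark, $V_k=\Io$, $\rho$ is nonrandom and $w\sim N(0,1)$. Then $E[w^r\Pi(\rho,w)]=E[w^r]Ef(Z)+\rho^rEf^{(r)}(Z)$ for $r=1,2$, so $E[w^r\partial_\rho\Pi]=r\rho^{r-1}Ef^{(r)}(Z)$. Hence \eqref{step} equals
\[
n_{k+1}\Big\{e_r+O\big(n^{-3/2}[N^{-r/2}+\delta N^{(1-r)/2}]\big)\Big\}.
\]
By \eqref{sums}, these errors add up to $O(\delta^rn^{-1/2})$.

\emph{Late stages.} Here all sums run over $i>N_{k^*}$, so that $t=t(i)>m$ and $d_i=\cO(n^{-r/2})$. As for $F$, the variable $F^{(k^*)}$ is nondegenerate and equals $Z+\cO(\delta)$. By (R1) and (R2),
\[
F-F^{(k^*)}=\frac{\sum d_i\eps_i}{\sqrt{\Io}}-\frac{a_*Z\sum d_i}{\Io}+\cO(n^{-r/2}\delta)=\cO(n^{-r/2}).
\]
Since $d_i$ does not depend on $\eps_i$, integration by parts in $\eps_i$ gives $E[d_i\eps_if'(Z)]=a_*(\Io)^{-1/2}E[d_if''(Z)]$. With $\varphi(z)=f''(z)-zf'(z)$, Lemma \ref{ibp} yields
\[
Ef(F)-Ef(F^{(k^*)})=\frac1{2\Io}\sum E[2a_*d_i\,\varphi(Z)]+O(n^{-r/2}\delta).
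\]
By \eqref{ab} and \eqref{compare}, $2a_*d_i=\psi_r(S_t^\circ/I_t^\circ)^r+\cO(n^{-r/2}\delta)$. The variables $S_t^\circ/I_t^\circ$ and $Z$ are jointly normal with covariance $(\Io)^{-1/2}$, and $E\varphi(Z)=0$. Therefore
\[
E[(S_t^\circ/I_t^\circ)^r\varphi(Z)]=(\Io)^{-r/2}E\varphi^{(r)}(Z)=-r(\Io)^{-r/2}Ef^{(r)}(Z).
\]
The late stages thus contribute $(n-N_{k^*})e_r+O(n^{-r/2}\delta)$, and $n^{-r/2}\delta\le\delta^rn^{-1/2}$.
\end{proof}

\section{Higher-Order Expansions with Random Norming}
\subsection{Random Norms and Their Expansions under Model \eqref{model}}
We consider four norms. The first three are those of \cite[Theorem 4.3]{LFR}.
\begin{enumerate}
\item The \textbf{observed information} is $j_n(\hat\theta_n)$, where $j_n(\cdot)=-\dot S_n(\cdot)$.
\item The \textbf{incremental expected information} is $I_n^{\mathcal D}(\hat\theta_n)=\sigma^{-2}\sum_i\dot\eta(x_i,\hat\theta_n)^2$.
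\item The \textbf{incremental observed information} is $J_n^{\mathcal D}(\hat\theta_n)=\sigma^{-4}\sum_i[y_i-\eta(x_i,\hat\theta_n)]^2\dot\eta(x_i,\hat\theta_n)^2$.
\item The \textbf{averaged observed information} is $\bar\jmath_n=\int_0^12s\,j_n(\theta+s(\hat\theta_n-\theta))\,ds$.
\end{enumerate}
For any of these norms $\mathcal N$, let $T=\max(\mathcal N,0)^{1/2}(\hat\theta_n-\theta)$. When $S_n(\hat\theta_n)=0$, Taylor's formula shows that the fourth choice gives the familiar signed likelihood root
\[
R=\operatorname{sign}(\hat\theta_n-\theta)\,\{2[\ell_n(\hat\theta_n)-\ell_n(\theta)]\}^{1/2}.
\]

The expansions involve the following variables, in which sums run over $i\le n$. Those of \emph{weight one} are
\[
\beta=\frac{\sum a_ib_i}{I^{3/2}},\qquad B=\frac{\sum b_i\eps_i}I,\qquad G=B-\beta F,\qquad W=\frac{\sum a_i^2(\eps_i^2-1)}I .
\]
Those of \emph{weight two} are products of two of these, together with
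\begin{gather*}
\gamma^2=\frac{\sum b_i^2}{I^2}-\beta^2,\qquad \lambda=\frac{\sum a_ic_i}{I^2},\qquad \zeta=\frac{\sum a_i^4}{I^2},\qquad \mu=\frac\lambda3-\frac{\beta^2}2,\\
G_1=\frac{\sum c_i\eps_i}{I^{3/2}}-\lambda F,\qquad G_2=\frac{\sum a_i^3\eps_i}{I^{3/2}}-\zeta F,\qquad W_1=\frac{\sum a_ib_i(\eps_i^2-1)}{I^{3/2}} .
\end{gather*}
For a nonrandom design, $\gamma$ is Efron's statistical curvature \cite{Ef}. By \eqref{compare}, a variable $X$ of weight $l$ satisfies
\begin{equation}\label{weight}
X=\cO(n^{-l/2}),\qquad X-X^\circ=\cO(\delta n^{-l/2}).
\end{equation}
We call $\beta G$, $\beta W$, $GW$, $G_1$, $G_2$ and $W_1$ \emph{idle}, since they will not affect the expansion. The sign $\doteq$ denotes equality up to $\cO(n^{-3/2})$ and up to idle variables multiplied by fixed polynomials in $F$.

\begin{lemma}\label{stoch}
Off a negligible event, $T$ equals a nondegenerate variable $\tilde T\doteq F+Q_1+Q_2$, where
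\[
Q_1=F(p_1\beta F+p_2G+p_3W),\qquad Q_2=F(p_4G^2-\tfrac12p_3^2W^2+p_5F^2),
\]
and
\[
\begin{array}{c|ccccc}
 &p_1&p_2&p_3&p_4&p_5\\\hline
j_n&1/2&1/2&0&3/8&\mu+\gamma^2/4\\
I_n^{\mathcal D}&1/2&1&0&1&\mu\\
J_n^{\mathcal D}&1/2&1&1/2&1&\mu-\zeta/2\\
\bar\jmath_n&0&1/2&0&3/8&-\gamma^2/8
\end{array}
\]
\end{lemma}
\begin{proof}
Replace $\hat\theta_n$ by $\theta+u_n$ everywhere, and put $v=\sqrt I\,u_n$. Expanding $S_n(\theta+u_n)/\sqrt I$ and using Lemma \ref{est}(2),
\[
v=F+Bv-\tfrac32\beta v^2+\tfrac12(G_1+\lambda F)v^2-\big(\tfrac12\gamma^2+\tfrac12\beta^2+\tfrac23\lambda\big)v^3+\cO(n^{-3/2}).
\]
Substituting this equation into itself twice gives
\begin{equation}\label{v}
v\doteq F\big[1+G-\tfrac12\beta F+G^2+\big(\tfrac12\beta^2-\tfrac12\gamma^2-\tfrac16\lambda\big)F^2\big].
\end{equation}
By (R1) and (R2), the norms at $\theta+u_n$ satisfy, up to $\cO(n^{-3/2})$,
\begin{align*}
j_n/I&=1-B+(3\beta-G_1-\lambda F)v+\big(\tfrac32\gamma^2+\tfrac32\beta^2+2\lambda\big)v^2,\\
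I_n^{\mathcal D}/I&=1+2\beta v+(\gamma^2+\beta^2+\lambda)v^2,\\
J_n^{\mathcal D}/I&=I_n^{\mathcal D}/I+W+2(W_1-G_2-\zeta F)v+\zeta v^2 .
\end{align*}
For $\bar\jmath_n/I$, multiply the coefficients of $v$ and $v^2$ in the first line by $2/3$ and $1/2$. Inserting \eqref{v} gives $\mathcal N/I\doteq1+X_1+X_2F^2$, with
\[
\begin{array}{c|cccc}
 &j_n&I_n^{\mathcal D}&J_n^{\mathcal D}&\bar\jmath_n\\\hline
X_1&2\beta F-G&2\beta F&2\beta F+W&\beta F-G\\
X_2&\frac32\gamma^2+\lambda&\gamma^2+\lambda&\gamma^2+\lambda-\zeta&\frac34\gamma^2-\frac14\beta^2+\frac13\lambda
\end{array}
\]
Let $\tilde T=v\,\Psi(\mathcal N/I)$, where $\Psi$ is smooth, has compact support, and equals the square root on $[1/2,3/2]$. Then $\tilde T=T$ off a negligible event, and
\[
\Psi(\mathcal N/I)\doteq1+\tfrac12X_1+\tfrac12X_2F^2-\tfrac18X_1^2 .
\]
Multiplying by \eqref{v} gives the stated coefficients. Finally $\tilde T=F+\cO(n^{-1/2})$ is nondegenerate.
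\end{proof}

Adaptation affects the law of $T$ through three constants:
\begin{equation}\label{const}
\pi_0=-\frac{(n-n_1)\psi_1}{2(\Io)^{3/2}},\qquad \tau=-\frac{(n-n_1)\psi_2}{(\Io)^2},\qquad \chi=\frac{(n-n_1)a_*\nu}{(\Io)^2}.
\end{equation}
For the locally optimal rule, $\pi_0=0$ and, by \eqref{envelope}, $\tau=\chi\ge0$.

\begin{lemma}\label{terms}
Suppose the rule is informative and $\varphi$ is admissible. Up to errors $O(Ln^{-3/2})$:
\begin{enumerate}[label=(\arabic*)]
\item $E[\beta\varphi(F)]=\beta^\circ E\varphi(Z)+\chi E\varphi'(Z)$;
\item $E[B\varphi(F)]=\beta^\circ E\varphi'(Z)+\chi E\varphi''(Z)$;
\item $E[W\varphi(F)]=\zeta^\circ E\varphi''(Z)$;
\item $E[X\varphi(F)]=\bar XE\varphi(Z)$, where $\bar X=X^\circ$ for $X\in\{\beta^2,\gamma^2,\lambda,\zeta\}$, $\bar X=(\gamma^\circ)^2$ for $X=G^2$, $\bar X=2\zeta^\circ$ for $X=W^2$, and $\bar X=0$ for idle $X$.
\end{enumerate}
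\end{lemma}
\begin{proof}
Note that $Ln^{-3/2}=\delta^2n^{-1/2}$. In (1)--(3), sums run over $i>n_1$. Since $d_i=\cO(1/t(i))$, we have $I/\Io=1+\cO(\delta^2)$ and $F-Z=(\Io)^{-1/2}\sum d_i\eps_i+\cO(\delta^2)$. For $X\in\{\beta,B,W\}$, Lemma \ref{ibp} and \eqref{weight} give
\[
E[X\varphi(F)]=E[X\varphi(Z)]+(\Io)^{-1/2}\sum E[d_i\eps_iX^\circ\varphi'(Z)]+O(Ln^{-3/2}).
\]
Integrate by parts in $\eps_i$. The $\eps_i$-derivative of $X^\circ\varphi'(Z)$ is $\cO(n^{-1})\varphi'(Z)+\cO(n^{-1})\varphi''(Z)$, so the middle term is $O(Ln^{-3/2})$ as well.

For $X=\beta,B,W$, the expectation $E[X^\circ\varphi(Z)]$ is exactly $\beta^\circ E\varphi(Z)$, $\beta^\circ E\varphi'(Z)$, $\zeta^\circ E\varphi''(Z)$, respectively. Up to $\cO(Ln^{-3/2})$,
\[
\beta-\beta^\circ=\frac{a_*\sum(b_i-b_*)}{(\Io)^{3/2}},\qquad B-B^\circ=\frac{\sum(b_i-b_*)\eps_i}{\Io},\qquad W-W^\circ=\frac{\sum(a_i^2-a_*^2)(\eps_i^2-1)}{\Io}.
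\]
Two integrations by parts in $\eps_i$ show that the last sum contributes $O(Ln^{-2})$, which proves (3). One integration by parts gives $E[(B-B^\circ)\varphi(Z)]=E[(\beta-\beta^\circ)\varphi'(Z)]+O(Ln^{-3/2})$, so (2) follows from (1). By \eqref{ab} and \eqref{sums}, (1) follows once we show, for $t=t(i)$, that
\begin{equation}\label{cov}
E[(S_t/I_t)\varphi(Z)]=(\Io)^{-1/2}E\varphi'(Z)+O(t^{-1}+\delta t^{-1/2}).
\end{equation}
This is exact for the benchmark, and $Y=S_t/I_t-S_t^\circ/I_t^\circ=\cO(\sqrt L/t)$ by \eqref{compare}. If $t>m$, then $\sqrt L/t\le C\delta t^{-1/2}$ and we are done. If $t\le m$, the variable $Z'=Z-S_t^\circ/\sqrt{\Io}$ is nondegenerate and independent of $\cF_t$, and $Z-Z'=\cO(\sqrt{t/n})$. So
\[
E[Y\varphi(Z)]=E[Y]\,E\varphi(Z')+O(\delta t^{-1/2}),
\]
and $E[Y]=O(1/t)$ by Lemma \ref{mom}. This proves \eqref{cov}.

In (4), Lemma \ref{ibp} and \eqref{weight} allow us to replace $(X,F)$ by $(X^\circ,Z)$ at a cost $O(\delta/n)\le O(Ln^{-3/2})$. The variables $G^\circ,G_1^\circ,G_2^\circ$ are centered, jointly normal with $Z$ and uncorrelated with it, and $G^\circ$ has variance $(\gamma^\circ)^2$. This settles the cases not involving $W$ or $W_1$. For the others, write $Z=\sum_{i\le n}z_i\eps_i$ and $G^\circ=\sum_{i\le n}q_i\eps_i$, where $z_i=O(n^{-1/2})$ and $q_i=O(n^{-1})$. Then $W^\circ=\sum z_i^2(\eps_i^2-1)$, and integration by parts gives
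\begin{align*}
E[W_1^\circ\varphi(Z)]&=(\Io)^{-3/2}\textstyle\sum a_i^\circ b_i^\circ z_i^2\,E\varphi''(Z)=O(n^{-3/2}),\\
E[G^\circ W^\circ\varphi(Z)]&=2\textstyle\sum q_iz_i^3\,E\varphi'(Z)=O(n^{-3/2}),\\
E[(W^\circ)^2\varphi(Z)]&=2\zeta^\circ E\varphi(Z)+4\textstyle\sum z_i^6\,E\varphi''(Z)+(\zeta^\circ)^2E\varphi^{(4)}(Z)=2\zeta^\circ E\varphi(Z)+O(n^{-2}).
\end{align*}
Lastly, $E[\beta^\circ W^\circ\varphi(Z)]=\beta^\circ\zeta^\circ E\varphi''(Z)=O(n^{-3/2})$.
\end{proof}

\subsection{The Main Theorem and Its Application}
From here on $\beta,\gamma,\lambda,\mu,\zeta$ denote the benchmark values, which are nonrandom. Define $\pi_1,\pi_2,\pi_3$ by Table \ref{coef}. Then $\pi_0,\pi_2=O(n^{-1/2})$ and $\pi_1,\pi_3=O(n^{-1})$.

\begin{table}[h]
\centering
\caption{Coefficients of the expansion, with $\tau$ and $\chi$ as in \eqref{const}.}\label{coef}
\medskip
\begin{tabular}{cccc}
\toprule
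Norm&$\pi_1$&$\pi_2$&$\pi_3$\\
\midrule
$j_n$&$\tau-\chi/2+\gamma^2/8$&$\beta/2$&$\mu+\chi/2+3\gamma^2/8$\\
$I_n^{\mathcal D}$&$\tau-\chi$&$\beta/2$&$\mu+\chi/2+\gamma^2/2$\\
$J_n^{\mathcal D}$&$\tau-\chi-5\zeta/4$&$\beta/2$&$\mu+\chi/2+\gamma^2/2+\zeta/4$\\
$\bar\jmath_n$&$\tau-\chi/2+\gamma^2/8$&$0$&$0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{main}
Under model \eqref{model} with (A1) and (A2), there is a constant $C$ such that the following hold for every $n$, every schedule and each of the four norms.
\begin{enumerate}[label=(\arabic*)]
\item If the rule is informative, then
\[
\dtv\big(T,\ Z+\pi_1Z+\pi_2Z^2+\pi_3Z^3\big)\le C\,L\,n^{-3/2}.
\]
\item For any rule, $\dtv(T,\ Z+\pi_0+\pi_2Z^2)\le C\sqrt L/n$. In particular $\dtv(T,Z)\le Cn^{-1/2}$.
\item For any rule, any event $\mathcal E\in\cF_{n_1}$ and any Borel set $\mathcal B$,
\[
|P(T\in \mathcal B,\ \mathcal E)-P(Z\in \mathcal B)P(\mathcal E)|\le C\sqrt{n_1/n}.
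\]
\end{enumerate}
\end{theorem}
With $K=2$ and $n_1$ fixed, part (3) implies the mixing convergence in \cite[Theorem 4.3]{LFR}.

\begin{proof}
We may replace $T$ by $\tilde T$. The polynomials in $Z$ in (1) and (2) equal $Z+\cO(n^{-1/2})$ and so are nondegenerate. By Lemma \ref{ibp}(2), it suffices in these two parts to compare expectations of a test function $f$.

(1) All equalities between expectations in this part hold up to $O(Ln^{-3/2})$. By Lemmas \ref{ibp}, \ref{stoch} and \ref{terms}(4),
\[
Ef(\tilde T)=Ef(F)+E[Q_1f'(F)]+E[Q_2f'(F)]+\tfrac12E[Q_1^2f''(F)].
\]
We use $E\varphi'(Z)=E[Z\varphi(Z)]$ and $E\varphi''(Z)=E[(Z^2-1)\varphi(Z)]$. Lemma \ref{score} with $r=2$ gives $Ef(F)=Ef(Z)+\tau E[Zf'(Z)]$. Since $Q_1=(p_1-p_2)\beta F^2+p_2BF+p_3WF$ in the notation of Lemma \ref{stoch}, Lemma \ref{terms} gives
\begin{align*}
E[Q_1f'(F)]&=E\big[\{p_1\beta Z^2+\chi(p_1Z^3-p_2Z)+p_3\zeta(Z^3-Z)\}f'(Z)\big],\\
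E[Q_2f'(F)]&=E\big[\{(p_4\gamma^2-p_3^2\zeta)Z+p_5^\circ Z^3\}f'(Z)\big],\\
E[Q_1^2f''(F)]&=p_1^2\beta^2E[Z^4f''(Z)]+(p_2^2\gamma^2+2p_3^2\zeta)E[(Z^3-2Z)f'(Z)].
\end{align*}
The last line uses $E[Z^2f''(Z)]=E[(Z^3-2Z)f'(Z)]$. Adding up,
\begin{equation}\label{final}
Ef(\tilde T)=Ef(Z)+E[(\pi_1Z+\pi_2Z^2+\pi_3Z^3)f'(Z)]+\tfrac12\pi_2^2E[Z^4f''(Z)],
\end{equation}
where $\pi_2=p_1\beta$ and
\[
\pi_1=\tau-p_2\chi+(p_4-p_2^2)\gamma^2-(p_3+3p_3^2)\zeta,\qquad
\pi_3=p_5^\circ+p_1\chi+\tfrac12p_2^2\gamma^2+(p_3+p_3^2)\zeta .
\]
These are the entries of Table \ref{coef}. By Lemma \ref{ibp}(1), the right side of \eqref{final} is $Ef(Z+\pi_1Z+\pi_2Z^2+\pi_3Z^3)+O(n^{-3/2})$.

(2) Lemmas \ref{ibp} and \ref{stoch} and \eqref{weight} give $Ef(\tilde T)=Ef(F)+E[Q_1^\circ f'(Z)]+O(\delta n^{-1/2})$. Here $E[Q_1^\circ f'(Z)]=\pi_2E[Z^2f'(Z)]+O(1/n)$, because $G^\circ$ is centered and independent of $Z$, and $E[W^\circ\varphi(Z)]=\zeta E\varphi''(Z)$. By Lemma \ref{score} with $r=1$,
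\[
Ef(\tilde T)=Ef(Z)+E[(\pi_0+\pi_2Z^2)f'(Z)]+O(\delta n^{-1/2})=Ef(Z+\pi_0+\pi_2Z^2)+O(\sqrt L/n).
\]
The bound on $\dtv(T,Z)$ follows from $L\le n$ and Lemma \ref{ibp}(2).

(3) We may assume $n_1\le m$. In the notation of the proof of Lemma \ref{score}, $\tilde T-F^{(k^*)}=\cO(n^{-1/2})$. By Lemma \ref{ibp}(2) we can therefore replace $\tilde T$ by $F^{(k^*)}$. Since $\mathcal E\in\cF_{N_k}$ for every $k\ge1$, identity \eqref{tele} remains true with a factor $1_{\mathcal E}$ inside each expectation. The bound \eqref{HV} holds with $1_{\mathcal B}$ in place of $f$. So the step from $F^{(k)}$ to $F^{(k+1)}$ changes the probability by at most $Cn_{k+1}n^{-3/2}$, and all steps with $k<k^*$ change it by at most $Cn^{-1/2}$. Finally, $P(F^{(1)}\in \mathcal B\mid\cF_{n_1})=\Pi(\rho,w)$ with $\rho\le C\sqrt{n_1/n}$. Here $\Pi(0,w)=P(Z\in \mathcal B)$ and $E|\Pi(\rho,w)-\Pi(0,w)|\le C\rho$.
\end{proof}

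\begin{corollary}\label{root}
If the rule is informative, then for all large $n$ and every schedule,
\[
\dtv\Big(\frac R{1+\tau-\chi/2+\gamma^2/8},\ Z\Big)\le C\,L\,n^{-3/2}.
\]
For any rule satisfying (A2), along schedules with $n_1\le n/2$ and $L=o(n)$, we have $\dtv(R,Z)=o(n^{-1/2})$ if and only if the rule is informative.
\end{corollary}
\begin{proof}
Off a negligible event, $R$ is the statistic $T$ for $\bar\jmath_n$. Theorem \ref{main}(1) gives the displayed bound, and hence $\dtv(R,Z)\le C(n^{-1}+Ln^{-3/2})$. If $\psi_1\ne0$, then $|\pi_0|\ge\kappa n^{-1/2}$, and Theorem \ref{main}(2) gives $P(R\le0)=\Phi(-\pi_0)+o(n^{-1/2})$.
\end{proof}

For the locally optimal rule the divisor is $1+\chi/2+\gamma^2/8$. The term $\gamma^2/8$ is the classical curvature correction for a fixed design [Beale \cite{Be}, Johansen \cite{Jo}], and $\chi/2$ is the effect of adaptation. The divisor is a known function of $\theta$ and the schedule, so the corrected root can be inverted to give confidence sets. Their coverage error, one-sided or two-sided, is $O(n^{-3/2}\log n)$ for a fully sequential design and $O(n_1^{-1}n^{-1/2})$ for two stages.

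\subsection{Sharpness of the Remainder}
\begin{proposition}\label{sharp}
There are a model and an informative rule satisfying (A1) and (A2) such that, for the norms $j_n$, $I_n^{\mathcal D}$ and $\bar\jmath_n$ and for every schedule, $\pi_1=\pi_2=\pi_3=0$ and
\[
\dtv(T,Z)\ge(\kappa L-C)\,n^{-3/2}.
\]
\end{proposition}
\begin{proof}
Take $\eta(x,\theta)=\theta x$, $\sigma=1$, $\mathcal X=[1/2,2]$, $\Theta=[-1/2,1/2]$ and true value $\theta=0$. Let the first dose be $1$, $n_0=1$ and $g(u)=(1+u^3)^{1/2}$. Then $\psi(u)=1+u^3$ and $\ddot\eta=0$, so the rule is informative and the coefficients vanish. We use the original doses. The MLE $\hat\theta_N$ is $S_N/I_N$ truncated to $\Theta$, the three norms equal $I$, and $T=F$ off a negligible event.

Apply \eqref{tele} at time $n$ to $h(s,V)=\sin(s/\sqrt V)$. With $w=s/\sqrt V$,
\[
H=e^{-(1-\iota/V)/2}\sin w,\qquad \partial_VH=-\frac{e^{-(1-\iota/V)/2}}{2V}\Big[w\cos w+\frac\iota V\sin w\Big].
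\]
As $0\le\iota/V\le1$, the bracket times $\operatorname{sign}(w)$ is at least $|w|-|w|^3$. The increment $V_{k+1}-V_k=n_{k+1}\hat\theta_{N_k}^3$ has the sign of $S_{N_k}$. Since $E\sin Z=0$,
\[
E\sin F\le-\sum_{k=1}^{K-1}n_{k+1}E\Big[|\hat\theta_{N_k}|^3\big(\kappa n^{-3/2}|S_{N_k}|-Cn^{-5/2}|S_{N_k}|^3\big)\Big].
\]
Now $E|\hat\theta_NS_N|^3\le CN^{-3}ES_N^6\le C$. Also $ES_N^2\ge\kappa N$ and $ES_N^4\le CN^2$, so the Paley--Zygmund inequality gives $P(|S_N|\ge\kappa\sqrt N)\ge\kappa$. Therefore $E[|\hat\theta_N|^3|S_N|]\ge\kappa/N$. It follows that $E\sin T\le-(\kappa L-C)n^{-3/2}$, while $|E\sin T|\le2\dtv(T,Z)$.
\end{proof}

\section{Adaptive Optimal Design Examples}
We return to two models of \cite{LFR}, with the settings used there: $\mathcal X=[0.25,4]$, $\Theta=[0,4]$, first dose $2$, $\theta=1$, $\sigma=0.5$ and the locally optimal rule. For large $n$ the polynomial in Theorem \ref{main}(1) is increasing on $[-n^{1/4},n^{1/4}]$. Inverting it gives, for fixed $z$,
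\begin{equation}\label{cdf}
P(T\le z)=\Phi(z)-\Phi'(z)\big[\pi_2z^2+\pi_1z+\pi_3z^3+\pi_2^2(\tfrac12z^5-2z^3)\big]+O(Ln^{-3/2}).
\end{equation}
The three norms of \cite{LFR} share the term of order $n^{-1/2}$, and their expansions first differ at order $1/n$. The limits below are taken along schedules with $n_1=o(n)$ and $L=o(\sqrt n)$, such as fully sequential ones. Then $n\gamma^2\to0$ and $n\zeta\to1$.

\subsection{The Logistic-Location Model}
Let $\eta(x,\theta)=(1+e^{x-\theta})^{-1}$, so that $g(\theta')=\theta'$ near $\theta$. Here $a_*=1/(4\sigma)$, $b_*=0$ and $\nu=-c_*=1/(8\sigma)$. Hence $\sqrt n\beta\to0$, $n\chi\to8\sigma^2$ and $n\mu\to-8\sigma^2/3$. By \eqref{cdf}, for $z>0$,
\[
P(|T|>z)=2[1-\Phi(z)]+\frac{2\Phi'(z)}n\,p(z)+o(n^{-1}),
\]
with $p$ as in Table \ref{logit}. In this regime the observed information has a larger two-sided error than the incremental expected information at every level. So the advantage it showed in the small two-stage simulations of \cite{LFR} does not carry over to all schedules and criteria.

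\begin{table}[h]
\centering
\caption{Excess two-sided rejection probability under the logistic-location model.}\label{logit}
\medskip
\begin{tabular}{ccc}
\toprule
Norm&$p(z)$&Leading term at $z=1.96$, $\sigma=0.5$\\
\midrule
$j_n$&$4\sigma^2z+4\sigma^2z^3/3$&$0.52/n$\\
$I_n^{\mathcal D}$&$4\sigma^2z^3/3$&$0.29/n$\\
$J_n^{\mathcal D}$&$4\sigma^2z^3/3+(z^3-5z)/4$&$0.23/n$\\
$\bar\jmath_n$&$4\sigma^2z$&$0.23/n$\\
$\bar\jmath_n$, rescaled as in Corollary \ref{root}&$0$&$0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Exponential-Scale Model}
Let $\eta(x,\theta)=e^{-\theta x}$, so that $g(\theta')=1/\theta'$ near $\theta=1$. Here $a_*=-b_*=c_*=\nu=-1/(e\sigma)$. For the three norms of \cite{LFR}, $\sqrt n\,\pi_2\to-e\sigma/2$. Their distance from the standard normal is thus of exact order $n^{-1/2}$, with too much mass in the left tail. The likelihood root has no such term, and its divisor in Corollary \ref{root} is $1+e^2\sigma^2/(2n)+o(1/n)$.

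As an informal check, take $n=500$ and nominal tail probabilities $0.025$. The term $\pi_2z^2$ in \eqref{cdf}, with the limiting value of $\sqrt n\,\pi_2$, predicts left and right tails of $0.032$ and $0.018$. The two-stage simulation in \cite[Table 6]{LFR} reports $0.033$ and $0.018$ for the observed information.

\section{Discussion}
Random norming gives a standard normal limit at rate $n^{-1/2}$ in total variation for every schedule and every smooth plug-in rule. Informative dose selection does more than make the design efficient. It removes the bias $\pi_0$ that adaptation otherwise causes at order $n^{-1/2}$. For the locally optimal rule, the effect of adaptation at order $1/n$ is described by the single number $\chi$, and a change of scale removes it from the likelihood root.

The terms of order $1/n$ exceed the remainder when $L=o(\sqrt n)$. For two stages this requires $n_1/\sqrt n\to\infty$, whereas a first stage of fixed size suffices if the dose is updated each time the sample size doubles. Proposition \ref{sharp} shows that the dependence on $L$ is unavoidable among informative rules. Its rule makes the information stationary but not maximal, and we do not claim a matching lower bound for each locally optimal rule.

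Like \cite{LFR}, we have treated a scalar parameter and normal errors with known variance. Normality is used in the exact identity \eqref{tele} and in the integrations by parts. Other error laws, vector parameters, and the $1/n$ term for rules that are not informative remain to be studied.

\begin{thebibliography}{99}
\bibitem{BS} O. E. Barndorff-Nielsen and M. S{\o}rensen. A review of some aspects of asymptotic likelihood theory for stochastic processes. \emph{Int. Statist. Rev.} 62, 1994.
\bibitem{Be} E. M. L. Beale. Confidence regions in non-linear estimation. \emph{J. Roy. Statist. Soc. B} 22, 1960.
\bibitem{BB} Beyond central limit theorem for higher order inference in batched bandits. Presented at NeurIPS 2022. \url{https://neurips.cc/virtual/2022/61738}.
\bibitem{Bo} E. Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 1982.
\bibitem{CM} P. Chaudhuri and P. A. Mykland. Nonlinear experiments: optimal design and inference based on likelihood. \emph{J. Amer. Statist. Assoc.} 88, 1993.
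\bibitem{CSH} D. Christensen, E. A. Stoltenberg and N. L. Hjort. Asymptotic properties of adaptive designs through differentiability in quadratic mean. arXiv:2312.13387.
\bibitem{CW} D. S. Coad and M. B. Woodroofe. Corrected confidence intervals for adaptive nonlinear regression models. \emph{J. Statist. Plann. Inference} 130, 2005.
\bibitem{Ef} B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} 3, 1975.
\bibitem{FS} X. Fan and Q.-M. Shao. Berry--Esseen bounds for self-normalized martingales. arXiv:1712.03667.
\bibitem{FMT} N. Flournoy, C. May and C. Tommasi. The effects of adaptation on maximum likelihood inference for non-linear models with normal errors. arXiv:1812.03970.
\bibitem{FGS} F. Freise, N. Gaffke and R. Schwabe. Convergence of least squares estimators in the adaptive Wynn algorithm for a class of nonlinear regression models. arXiv:1909.03763.
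\bibitem{Jo} S. Johansen. Some topics in regression. \emph{Scand. J. Statist.} 10, 1983.
\bibitem{Lai} T. L. Lai. Asymptotic properties of nonlinear least squares estimates in stochastic regression models. \emph{Ann. Statist.} 22, 1994.
\bibitem{LF} A. Lane and N. Flournoy. Two-stage adaptive optimal design with fixed first-stage sample size. \emph{J. Probab. Statist.}, 2012.
\bibitem{LFR} Z. Lin, N. Flournoy and W. F. Rosenberger. Random norming aids analysis of non-linear regression models with sequential informative dose selection. arXiv:1905.09722.
\bibitem{My} P. A. Mykland. Asymptotic expansions for martingales. \emph{Ann. Probab.} 21, 1993.
\bibitem{Wa} S. Watanabe. Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1987.
\bibitem{Wo} M. Woodroofe. Very weak expansions for sequentially designed experiments: linear models. \emph{Ann. Statist.} 17, 1989.
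\bibitem{Yo} N. Yoshida. Malliavin calculus and asymptotic expansion for martingales. \emph{Probab. Theory Related Fields} 109, 1997.
\end{thebibliography}

\end{document}
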